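# Rewards at No Cost in Errors in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that must estimate all arm means as well as the best fixed allocation seems to have no freedom left to collect reward. Erraqabi et al. (2017) asked for a proof of such an incompatibility. We determine its order for $K$ Gaussian arms of equal variance, when the estimates are the ordinary sample means and their true error is measured. Call a policy *accurate* if its error is asymptotically no larger than that of the balanced allocation, uniformly over all mean vectors. On any given instance with a unique best arm, the least fraction of pulls that an accurate policy gives to suboptimal arms is $\Theta(1/K)$ for the average root mean-square error and $\Theta(K^{-2/3})$ for the mean-square error. For the latter, an improvement on the balanced fraction $1-1/K$ is possible if and only if $K\ge5$. Finally, for $K\ge11$, an explicit two-stage policy earns more than the balanced trial on every instance with unequal means and, up to a rounding term, has smaller error on every instance.

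## 1 Introduction

We study multi-armed bandit (MAB) experiments that serve two purposes. The participants benefit when the best arm is pulled often, while the designer needs precise estimates of every arm. The second goal is *active exploration* (Antos et al., 2010; Carpentier et al., 2011), and its standard benchmark is the best fixed allocation for known distributions.

Erraqabi et al. (2017) combine the two goals in one objective and show how to track the fixed allocation that optimizes it. They observe that active exploration tends to pull each arm a linear number of times, and they ask for an explicit incompatibility result between rewards and errors. They also note that their analysis concerns a *pseudo*-regret: it charges an arm pulled $T$ times the variance $\sigma^2/T$, which is exact for fixed allocations. Under that accounting, error-optimality determines the limiting allocation and hence the reward. We show that the answer for the *true* error is very different.

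Existing tradeoff results concern other criteria. Simchi-Levi and Wang (2023) relate regret to the worst-case error in estimating gaps. Ma et al. (2026) relate it to the length of confidence intervals with uniform coverage. Lin et al. (2026) identify when adaptive sampling has smaller error than uniform sampling, with gains that come from unequal variances. Imbens et al. (2025) show that uniform sampling is inadmissible for best-arm identification.

Our mechanism is a relative of the phenomenon of Stein (1956). The closest earlier work is by Natarajan and Strawderman (1985), whose two-stage James–Stein procedures reduce both risk and sample size. Rosenman and Hunter (2026) design adaptive experiments for shrinkage estimators. Both papers change the estimator. We keep the sample mean and change only the sampling, using the bias that adaptivity is known to create (Nie et al., 2018; Shin et al., 2019).

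We make three contributions. **1)** For $K\ge11$, we give a policy that improves on the balanced trial in reward and, up to rounding, in error, on all instances at once (Thm. 1). **2)** We find the order of the least fraction of pulls that an accurate policy gives to suboptimal arms (Thm. 2). For the error of Erraqabi et al., these arms together need only a constant multiple of the pulls that the balanced trial gives to *one* arm. **3)** For the mean-square error, we prove that the incompatibility is complete exactly when $K\le4$ (Thm. 3).

## 2 True Errors and the Price of Accuracy

We consider $K\ge2$ arms with distributions $\mathcal N(\mu_i,1)$, where $\mu\in\mathbb R^K$ is unknown. The horizon is $n=mK$, with $m\ge4$ even. A policy may know $n$ and may randomize. It pulls arm $i$ a total of $T_i\ge1$ times and reports the sample mean $\hat\mu_i$. Its average reward and its fraction of suboptimal pulls are
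$$\rho=\frac1n\sum_i\mu_i\,\mathbb E T_i,\qquad \zeta=\frac1n\sum_{i:\,\mu_i<\max_j\mu_j}\mathbb E T_i .$$
For $p\in\{1,2\}$, its error is
$$\mathcal E_p=\frac1K\sum_i r_i^{p/2},\qquad r_i=m\,\mathbb E(\hat\mu_i-\mu_i)^2 .$$
The error $\varepsilon$ of Erraqabi et al. is $\sqrt K\,\mathcal E_1$, and $\mathcal E_2$ is the normalized mean-square error. We always have
$$\mathcal E_1\le(1+\mathcal E_2)/2.\tag{1}$$

The best fixed allocation for either error is the balanced one, $T_i=m$. It has $\mathcal E_p=1$ and reward $\bar\mu=\frac1K\sum_i\mu_i$. We call a policy **$p$-accurate** if
$$\limsup_{m\to\infty}\ \sup_{\mu\in\mathbb R^K}\mathcal E_p\le1 .$$
The supremum comes before the limit. This excludes rules of Hodges type, which gain at one instance by losing at nearby ones. The **price of accuracy** at $\mu$ is
$$\kappa_p(\mu)=\inf_{p\text{-accurate policies}}\ \limsup_{m\to\infty}\zeta .$$
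If the best arm is unique, then $\kappa_1\le\kappa_2\le1-1/K$, and pseudo-errors would give equality throughout.

**Local coordinates.** Fix a *baseline* $b\in\mathbb R^K$ and let $h=\sqrt m(\mu-b)$. An arm is at *time* $t$ when it has been pulled $mt$ times, so times lie on a grid of mesh $1/m$. We realize the samples through independent standard Brownian motions $W_i$. At time $t$, the rescaled sample mean $\sqrt m(\hat\mu_i-b_i)$ equals
$$X_i(t)=h_i+W_i(t)/t .$$
The final times $t_i=T_i/m$ sum to $K$, and $r_i=\mathbb E[W_i(t_i)^2/t_i^2]$. Each $t_i$ is a bounded stopping time for $W_i$, given the other paths and the random seed.

For any policy, the likelihood of $h$ is proportional to $\prod_i\exp(-t_i(h_i-X_i(t_i))^2/2)$. Hence, if a statistic $Z\ge0$ vanishes unless $\sum_ih_i^2t_i\le M$, Cauchy–Schwarz and the exponential martingale give
$$\mathbb E_0Z\le e^{M/2}(\mathbb E_hZ^2)^{1/2}.\tag{2}$$

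Throughout, $c$ and $C$ are positive constants that may change between lines. The term $o(1)$ refers to $m\to\infty$ with $K$ fixed.

## 3 The Steering and Crossing Algorithms

**Why dropping arms fails.** The obvious way to gain reward is to stop pulling arms that look inert. There are two obstacles. An arm dropped at a small fixed time $t$ has mean-square error $1/t$. Moreover, any test for inertness makes mistakes on some instances, and an accurate policy cannot afford a loss on any instance. Our first algorithm creates a margin of error everywhere. The second spends that margin.

**Steering.** A *steering field* on $k$ arms is a $C^2$ map $u:\mathbb R^k\to\mathbb R^k$, together with a weight $\omega:\mathbb R^k\to(0,1]$, such that
$$\sum_iu_i=0,\qquad |u_i|+|\partial_iu_i|+|\partial_i^2u_i|\le C\omega,\qquad \sum_i\partial_i^2u_i\ge c\,\omega^2 .\tag{3}$$

> **Two-stage rule** (field $u$, step $\eta>0$)
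> 1. Pull each of the $k$ arms up to time $1/2$. Let $X=X(1/2)\sim\mathcal N(h,2I)$.
> 2. Set $\ell_i=1+\eta u_i(X)$ and draw $V$ uniformly from $[0,1)$.
> 3. Continue until arm $i$ has $T_i=\lfloor V+m\sum_{j\le i}\ell_j\rfloor-\lfloor V+m\sum_{j<i}\ell_j\rfloor$ pulls.

Step 3 rounds $m\ell_i$ to an adjacent integer without bias and preserves the total $mk$. Our main field is explicit. With $y_i=x_i-\frac1k\sum_jx_j$ and $S=\|y\|^2$, it is
$$u_i(x)=\frac{y_i}{(1+S)^{3/2}}+\frac{y_i^2-S/k}{(1+S)^2},\qquad \omega=\frac1{1+S}.\tag{4}$$
The first term favors arms that look good. The second favors arms that look unusual, whose sample means are more likely to be wrong.

For $K\ge11$, **Steering** splits the arms uniformly at random into blocks of fixed sizes between 11 and 21. It runs the two-stage rule in each block with the field (4) and a small numerical step $\eta$.

**Crossing.** The second algorithm drops an arm just as its sample mean crosses the baseline. If the baseline is right, the estimate is then almost exact. The few arms that do not cross form a sample with known inclusion probabilities. The estimator of Horvitz and Thompson (1952) uses them to check the baseline for all arms.

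The algorithm has numerical constants $\delta$, $A$ and $K_0$, which are chosen in App. C. For $K<K_0$ it is the balanced allocation. Otherwise it has *levels* $a=A,2A,4A,\ldots\le K^{1/5}$, with
$$U_a=\Big(\frac Ka\Big)^{2/p},\qquad v_a=\begin{cases}2&p=1,\\U_a^{1/3}/a&p=2,\end{cases}\qquad t_a^-=\frac1{U_a+v_a},\qquad t_a^+=\frac1{v_a}.$$
We round both times down to the grid, which changes $U_a$ and $v_a$ by factors $1+o(1)$.

Arm $i$ *survives* level $a$ if $X_i$ keeps one sign at the grid times in $[t_a^-,t_a^+]$. In that case let $\tau_{i,a}=t_a^+$. Otherwise, let $\tau_{i,a}$ be the first grid time in this window at which the sign has changed. These times are nondecreasing in $a$ and at most $1/2$.

Let $q_a(x)$ be the probability of survival given $X_i(t_a^+)=x$. It does not depend on $h_i$ (Lem. 4). We define
$$Q_{i,a}=\mathbb I\{i\text{ survives level }a\}\frac{|X_i(t_a^+)|^p}{q_a(X_i(t_a^+))},\qquad \psi_a(h_i)=\mathbb EQ_{i,a}=\mathbb E|\mathcal N(h_i,v_a)|^p .$$

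> **Crossing** (exponent $p$, baseline $b$)
> 1. Pull every arm up to time $t_A^-$. Let $\hat\imath$ be the arm with the largest sample mean. *Flag* the arms with $|X_i(t_A^-)|>\log m$. If more than $\delta K$ are flagged, go to step 3.
> 2. For each level $a$ in turn, pull every unflagged arm up to time $\tau_{i,a}$. If
> $$\textstyle\sum_{i\text{ unflagged}}\big(Q_{i,a}-\psi_a(0)\big)\le\delta K,$$
> then **exit**: pull the flagged arms up to time $1/2$ and give all remaining pulls to $\hat\imath$.
> 3. If there was no exit, pull every arm up to time $1/2$ and finish with Steering.

## 4 Theoretical Guarantees

We first show that a steering field lowers the error at every $h$.

**Lemma 1.** *For any steering field and all sufficiently small $\eta$, the two-stage rule satisfies*
$$\sum_{i=1}^kr_i\le k-c\eta\,\mathbb E\,\omega(X)^2+8k/m^2 .$$
*The constant $c$ and the range of $\eta$ depend only on $k$ and the constants in (3).*

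The next two lemmas supply the fields.

**Lemma 2.** *For $k\ge11$, (4) is a steering field. If $X\sim\mathcal N(h,2I)$ and $g_i=h_i-\frac1k\sum_jh_j$, then*
$$\sum_ih_i\,\mathbb Eu_i(X)\ge\frac{\|g\|^2}{2k\,(2k+3+\|g\|^2)^{3/2}} .$$

**Lemma 3.** *For $k\ge5$, there is a steering field with $\omega(x)=(1+\|x\|)^{-2}$ and $\mathbb Eu(X)=0$ for $X\sim\mathcal N(0,2I)$.*

The inclusion probabilities in Crossing come from time inversion. We write $\Phi$ for the standard normal distribution function.

**Lemma 4.** *Let $0<t^-<t^+$ be grid times and let $U=1/t^--1/t^+$. Given $X_i(t^+)=x$, the probability $q(x)$ that $X_i$ keeps one sign at the grid times in $[t^-,t^+]$ does not depend on $h_i$. With $z=|x|/\sqrt U$,*
$$2\Phi(z)-1\le q(x)\le z+o(1),$$
*uniformly in $x$ and in windows with $t^-$ and $U$ bounded away from zero.*

The last lemma limits how far any policy with small error can move from the balanced allocation.

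**Lemma 5.** *Let $\pi$ be a positive, smooth, bounded and integrable function of $h$. Suppose that $(\partial_i\pi/\pi)^2\le\alpha$ and $|\partial_i^2\pi|/\pi\le\alpha$ for all $i$, where $\alpha\le1/24$. Let $J(\pi)=\sum_i\int(\partial_i^2\pi)^2/\pi$. Then every policy satisfies*
$$\int\pi\,\mathbb E_h\|t-\mathbf 1\|^2\le4K^2\int\pi\,(\mathcal E_2-1)+16K^2J(\pi).$$
*If also $\alpha<1/(4Km)$ and $\mathcal E_2\le1$ for all $h$, then $t=\mathbf 1$ almost surely.*

We now state the main results. All constants in the three theorems are numerical.

**Theorem 1.** *Let $K\ge11$. Let $D^2=\frac mK\sum_i(\mu_i-\bar\mu)^2$ and $\Delta=\sqrt m\max_{i,j}|\mu_i-\mu_j|$. For every $m$, every $\mu$ and both values of $p$, Steering with $b=0$ satisfies*
$$n(\rho-\bar\mu)\ge c\sqrt{nK}\,\frac{D^2}{(1+\Delta)^3},\qquad \mathcal E_p\le1-\frac c{(1+D)^4}+\frac8{m^2}.$$

**Theorem 2.** *Let $\gamma_1=K^{-1}$ and $\gamma_2=K^{-2/3}$.*

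*(a) Every $p$-accurate policy has $\liminf_m\zeta\ge c\gamma_p$ on every instance with a unique best arm.*

*(b) For every baseline $b$, Crossing is $p$-accurate. If $\mu$ differs from $b$ in $s$ coordinates, then*
$$\limsup_m\zeta\le C(\gamma_p+s/K).$$
*If in addition $K\ge C$ and $s\le cK$, then $\limsup_m\mathcal E_p\le1/2$ on this instance.*

*In particular, every $\mu$ with a unique best arm has*
$$\kappa_1(\mu)=\Theta(K^{-1}),\qquad\kappa_2(\mu)=\Theta(K^{-2/3}).$$

**Theorem 3.** *Let $\mu$ have a unique best arm. Then $\kappa_2(\mu)=1-1/K$ if and only if $K\le4$. Moreover, for $K\le4$, every 2-accurate policy has $\mathbb E|T_i/n-1/K|\to0$ for every $i$, uniformly over all instances.*

**Remark 1 (the tradeoff objective).** Take $b=0$ and $p=1$, and let one unknown arm have mean 1 while the others have mean 0. The objective $w\rho-(1-w)\varepsilon$ of Erraqabi et al. is at most $w-(1-w)\sqrt K$ for every fixed allocation. For large $K$, Crossing asymptotically achieves at least $w(1-C/K)-(1-w)\sqrt K/2$. On these instances it therefore beats the optimal fixed allocation for all $w\le1-CK^{-3/2}$ simultaneously.

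**Remark 2 (dependence on the instance).** Thm. 1 holds on all instances. When $D$ and $\Delta$ are of order one, the extra reward is of order $\sqrt{nK}$ and the error falls by a constant factor.

For fixed $K$, both gains decay at the optimal rate as the means spread. To see this, apply Lem. 5 to the density $\pi\propto\prod_i\operatorname{sech}(h_i/R)$ with $5\le R\le\sqrt m$, for which $J\le K/R^4$. On average over $\pi$, a policy with $\sup_\mu\mathcal E_2\le1+8/m^2$ lowers $\mathcal E_2$ by $O(R^{-4})$. By Cauchy–Schwarz, it gains $O(\sqrt m/R)$ total reward.

Taking $R=\sqrt m$ and using Fatou's lemma shows that a given 2-accurate policy has $\limsup_m\zeta\ge1-1/K$ for almost every $\mu$. Its linear gains are thus confined to a null set, as with superefficiency (Le Cam, 1953). Thm. 2 shows that this set can contain all sufficiently sparse departures from a baseline, with no asymptotic loss of accuracy anywhere.

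**Remark 3 (rounding and bias).** By the last part of Lem. 5, some positive slack in $\mathcal E_2$ is needed in Thm. 1, because pulls are integers. The gain exceeds the slack $8/m^2$ whenever $1+D\le c\sqrt m$. Bias is also necessary. Estimates that are unbiased for all $\mu$ satisfy $r_i\ge1/\mathbb Et_i$ (Wolfowitz, 1947), and accuracy then forces $\mathbb Et_i\to1$.

**Remark 4 (proof).** Lem. 1 uses Gaussian integration by parts as in Stein (1981), and the converse in Thm. 3 uses the method of Blyth (1951). A threshold of five also appears in loss estimation (Johnstone, 1988), through a scalar inequality for the Laplacian. In our problem the budget imposes $\sum_iu_i=0$, which makes (3) a non-elliptic system. Lem. 3 shows that this constraint does not raise the threshold.

## 5 Conclusions

We determined, up to constants, the fraction of pulls that an experiment must give to suboptimal arms if it is to be as accurate as the best fixed allocation. For the true error of sample means, this fraction vanishes as the number of arms grows. The frontier of fixed allocations therefore does not bound what adaptive experiments can achieve.

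Several questions remain. **1)** Our converse for $K\le4$ is proved only for $\mathcal E_2$. For $\mathcal E_1$, we show only that five arms suffice. **2)** The least $K$ for which the conclusion of Thm. 1 can hold lies between 5 and 11. **3)** We treated Gaussian arms of equal variance and made no attempt to obtain practical constants. Unequal variances, other distributions and a finite-horizon version of Thm. 2 are left open.

## A Technical Lemmas

We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

*Proof of Lemma 1.* Take $\eta$ so small that $|\eta u_i|\le1/4$. Then $t_i\in[1/2,3/2]$. Given $X$ and $V$, the variable $W_i(t_i)$ is normal with mean $(X_i-h_i)/2$ and variance $t_i-1/2$. Hence
$$r_i=\mathbb E\big[t_i^{-1}+H_it_i^{-2}\big],\qquad H_i=\tfrac14(X_i-h_i)^2-\tfrac12 .$$
Given $X$, the time $t_i$ has mean $\ell_i$ and variance at most $1/(4m^2)$. On $[1/2,3/2]$, the second derivatives of $t^{-1}$ and $t^{-2}$ are at most 16 and 96. Since $\mathbb E|H_i|\le1/2$, replacing $t_i$ by $\ell_i$ changes the expectation by at most $8/m^2$. Two Gaussian integrations by parts then give
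$$r_i\le\mathbb E\big[\ell_i^{-1}+\partial_i^2(\ell_i^{-2})\big]+8/m^2 .$$
By (3), $\ell_i^{-1}\le1-\eta u_i+C\eta^2\omega^2$, and
$$\partial_i^2(\ell_i^{-2})=-2\eta\,\ell_i^{-3}\partial_i^2u_i+6\eta^2\ell_i^{-4}(\partial_iu_i)^2\le-2\eta\,\partial_i^2u_i+C\eta^2\omega^2 .$$
Sum over $i$, use the first and last parts of (3), and take $\eta$ small. ∎

*Proof of Lemma 2.* The first two parts of (3) are immediate. Let $z_i=y_i^2-S/k$. We have
$$\partial_iy_i=1-1/k,\qquad\partial_iS=2y_i,\qquad\partial_iz_i=2(1-2/k)y_i .$$
Using $\sum_i y_i=\sum_i z_i=0$, differentiation gives
$$\omega^{-2}\sum_i\partial_i^2u_i=2\Big(1-\frac2k\Big)(k-1-8S\omega)+24\,\omega^2\|z\|^2+15\,\omega^{3/2}\sum_iy_i^3 .$$
Now $S\omega\le1$ and $|\sum_i y_i^3|=|\sum_i y_iz_i|\le\sqrt S\,\|z\|$. The last two terms thus sum to at least $\min_x(24x^2-15x)=-75/32$. For $k\ge11$, the first term is at least $36/11$. The total exceeds $0.9$, which proves (3).

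For the reward, let $M_d(\beta)=\mathbb E(1+\|Y\|^2)^{-\beta}$, where $Y$ is normal in $\mathbb R^d$ with covariance $2I$ and a mean of norm $\|g\|$. If $P$ is a harmonic polynomial, homogeneous of degree $j$, then
$$\mathbb E\big[P(Y)(1+\|Y\|^2)^{-\beta}\big]=P(\mathbb EY)\,M_{d+2j}(\beta).\tag{5}$$
This is a form of the Hecke identity. To check it, complete the square and use the mean value property:
$$\mathbb E\big[P(Y)e^{-\theta\|Y\|^2}\big]=P(\mathbb EY)\,(1+4\theta)^{-d/2-j}e^{-\theta\|g\|^2/(1+4\theta)} .$$
Integrating against $\theta^{\beta-1}e^{-\theta}/\Gamma(\beta)$ gives (5).

The polynomials $y_i$ and $z_i$ are harmonic on the $(k-1)$-dimensional space $\sum_iy_i=0$. So (5) yields
$$\sum_ih_i\,\mathbb Eu_i=\|g\|^2M_{k+1}(3/2)+\Big(\sum_ig_i^3\Big)M_{k+3}(2).$$
Apply (5) again, in dimension $k+1$, with $P$ the coordinate along the mean. Since $|P(Y)|\le(1+\|Y\|^2)^{1/2}$, we get $\|g\|M_{k+3}(2)\le M_{k+1}(3/2)$. Also, $\sum_ig_i=0$ implies $\max_i|g_i|\le\sqrt{1-1/k}\,\|g\|$. The last display is therefore at least $\|g\|^2M_{k+1}(3/2)/(2k)$. Jensen's inequality completes the proof. ∎

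*Proof of Lemma 3.* Constants may depend on $k$. Let $z_i(\xi)=\xi_i^2-\|\xi\|^2/k$ and $d(\xi)=\|z(\xi)\|/\|\xi\|$. Factoring $z_i$ shows that $d(\xi)$ is at least $k^{-1/2}$ times the distance from $\xi$ to the union of the lines spanned by the vectors in $\{\pm1\}^k$. Also $d(\xi)\le\|\xi\|$. Polar coordinates give
$$I=\int\|\xi\|^{-1}d(\xi)^{-7/2}e^{-\|\xi\|^2/4}\,d\xi<\infty,$$
because $9/2<k$ and $7/2<k-1$. Define
$$F_i(x)=-(2\pi)^{-k/2}\int\cos(x\cdot\xi)\,\frac{z_i(\xi)}{\|z(\xi)\|^2}\,e^{-\|\xi\|^2/2}\,d\xi .$$
Since $\sum_i z_i=0$ and $\sum_i\xi_i^2z_i=\|z\|^2$, we have $\sum_iF_i=0$ and $\sum_i\partial_i^2F_i=e^{-\|x\|^2/2}$.

We claim that $F_i$ and its derivatives up to order two are bounded by $C(1+\|x\|)^{-5/2}$. Each is the Fourier transform of a function $G$ equal to a polynomial times $z_i\|z\|^{-2}e^{-\|\xi\|^2/2}$. For multi-indices $|\nu|\le4$, we have $\|\partial^\nu z\|\le C\|z\|\,d^{-|\nu|}$. Together with $d\le\|\xi\|$, this gives
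$$|\partial^\nu d|\le Cd^{1-|\nu|},\qquad|\partial^\nu G|\le C\|\xi\|^{-1}d^{-1-|\nu|}e^{-\|\xi\|^2/4}.$$
In particular $G$ is integrable, which settles the case $\|x\|\le1$.

For $\|x\|>1$, split $G$ with the cutoff $\chi(\|x\|d(\xi))$. The part supported on $d\le2/\|x\|$ has $L^1$ norm at most $C\|x\|^{-5/2}I$. The other part is smooth and supported on $d\ge1/\|x\|$. Four integrations by parts bound its transform by
$$C\|x\|^{-4}\int_{d\ge1/\|x\|}\|\xi\|^{-1}d^{-5}e^{-\|\xi\|^2/4}\,d\xi\le C\|x\|^{-5/2}I .$$
This proves the claim.

Now set $u(x)=\sum_{j\ge0}4^{-j}F(2^{-j}x)$. Splitting the sum at $2^j\approx1+\|x\|$ shows that $u$ and its first two derivatives are $O((1+\|x\|)^{-2})$. Furthermore,
$$\sum_i\partial_i^2u_i=\sum_{j\ge0}16^{-j}e^{-4^{-j}\|x\|^2/2}\ge c(1+\|x\|)^{-4}.$$
For $X\sim\mathcal N(0,2I)$, the numbers $\mathbb Eu_i(X)$ are equal by symmetry and sum to zero, so they all vanish. ∎

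*Proof of Lemma 4.* By time inversion, $B(y)=X_i\big(1/(y+1/t^+)\big)-X_i(t^+)$ is a standard Brownian motion independent of $X_i(t^+)$. By symmetry, assume $x>0$. Survival means that $x+B$ is positive on a grid in $[0,U]$ of mesh at most $1/(m(t^-)^2)$. The probability of this event does not involve $h_i$.

Positivity on all of $[0,U]$ has probability $2\Phi(z)-1$, which gives the lower bound. For any $\epsilon>0$, survival implies either that $x+B>-\epsilon$ on $[0,U]$, or that $B$ oscillates by at least $\epsilon$ within one cell of the grid. The first event has probability at most $(x+\epsilon)/\sqrt U$. The second has probability $o(1)$. ∎

*Proof of Lemma 5.* By homogeneity we may assume that $\pi$ is a probability density, and we draw $h$ from it. Let $V_i$ and $a_i$ be the posterior means of $(h_i-X_i(t_i))^2$ and $\partial_i^2\pi/\pi$. Integrating by parts twice against the likelihood gives
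$$V_i=1/t_i+a_i/t_i^2,\qquad|a_i|\le\alpha .$$
The negative log-posterior has second derivative at most $t_i+2\alpha$ in $h_i$. The Cramér–Rao inequality for a density therefore gives $V_i\ge1/(t_i+2\alpha)$.

With $e_i=t_i-1$, we claim that
$$V_i\ge1+a_i-(1+2a_i)e_i+e_i^2/(2K).\tag{6}$$
If $t_i\ge1/4$, then
$$V_i-1-a_i+(1+2a_i)e_i=\frac{e_i^2}{t_i}\Big(1+a_i\Big(2+\frac1{t_i}\Big)\Big)\ge\frac{e_i^2}{2K}.$$
If $t_i<1/4$, then $V_i\ge3$, while the right side of (6) is below 3. This proves the claim.

Sum (6) over $i$ and take expectations. Since $\sum_ie_i=0$ and $\mathbb Ea_i=\int\partial_i^2\pi=0$,
$$K\int\pi\,(\mathcal E_2-1)\ge\mathbb E\sum_i\Big(\frac{e_i^2}{2K}-2a_ie_i\Big).$$
The first statement follows from $2a_ie_i\le e_i^2/(4K)+4Ka_i^2$ and from Jensen's inequality, which gives $\sum_i\mathbb Ea_i^2\le J(\pi)$.

For the second, $e_i\ne0$ implies $|e_i|\ge1/m$, and the corresponding summand is then strictly positive. So $t=\mathbf 1$ almost surely under the prior. The same holds under every $h$, because the laws of the data are equivalent. ∎

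## B Proof of Theorem 1

For a block $B$, let $g_B$ be the vector $(h_i)_{i\in B}$ centered at its average. Expectations of functions of $g_B$ are over the random partition.

**Step 1 (error).** Lemmas 1 and 2 and Jensen's inequality give, for any baseline,
$$\mathcal E_2\le1-\frac cK\,\mathbb E\sum_B(1+\|g_B\|^2)^{-2}+\frac8{m^2}.\tag{7}$$
There are between $K/21$ and $K/11$ blocks. For $b=0$ we have $\sum_B\|g_B\|^2\le KD^2$. Another use of Jensen's inequality proves the bound for $p=2$, and (1) gives it for $p=1$.

**Step 2 (reward).** The rounding is unbiased, so $n(\rho-\bar\mu)=\eta\sqrt m\sum_ih_i\,\mathbb Eu_i$. By Lem. 2 and $\|g_B\|\le\sqrt{21}\,\Delta$, this is at least
$$c\sqrt m\,(1+\Delta)^{-3}\,\mathbb E\sum_B\|g_B\|^2 .$$
A uniformly random block satisfies $\mathbb E\|g_B\|^2=(|B|-1)\frac K{K-1}D^2$. The last expectation is thus at least $\frac{10}{11}KD^2$. Since $K\sqrt m=\sqrt{nK}$, the result follows. ∎

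## C Proof of Theorem 2

**Sketch of the proof.** For $p=1$, the lower bound holds because the policy must detect a common shift of the suboptimal arms. For $p=2$, it must also detect a shift of order $\sqrt K$ in any single arm. Each arm must then run for a time of order $1/K$, after which making its sample mean accurate takes an expected time of order $K^{-2/3}$.

For the upper bound, we compare Crossing with Steering on the same paths. Close to the baseline, an exit causes little error. Far from it, an exit is exponentially unlikely. In both cases the margin in (7) covers the loss.

**Step 1 (lower bound, $p=1$).** Take the given instance as the baseline. Let $S$ be its set of $K-1$ suboptimal arms. For large $m$, $\sum_i\sqrt{r_i}\le2K$ at every $h$. Hence the average $Y$ of $X_i(t_i)$ over $S$ estimates the average of $h_i$ over $S$ with mean absolute error at most 4.

The event $\{Y\ge16\}$ has probability at most $1/4$ at $h=0$ and at least $3/4$ at $h=32\cdot\mathbf 1_S$. By Pinsker's inequality, the divergence between the two laws is at least $1/2$. This divergence equals $512\sum_{i\in S}\mathbb E_0t_i$, so $\zeta\ge1/(1024K)$.

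**Step 2 (lower bound, $p=2$).** For large $m$, $\sum_ir_i\le2K$ at every $h$. Fix $i\in S$ and a grid time $t_0\in[1/(800K),1/(400K)]$. Let $h$ have $h_i=t_0^{-1/2}$ and all other coordinates zero.

By Markov's inequality, the event $\{|X_i(t_i)|\ge h_i/2\}$ has probability at most $1/50$ at $0$, and its complement has probability at most $1/50$ at $h$. By (2) with $M=1$,
$$\mathbb P_0(t_i<t_0)\le1/50+\sqrt{e/50}<0.26 .$$
Since $|W_i|$ is a submartingale and $\mathbb P(|W_i(t_0)|\ge\sqrt{t_0}/2)>0.61$,
$$\mathbb E_0|W_i(t_i)|\ge\mathbb E_0\big[|W_i(t_0)|\,\mathbb I\{t_i\ge t_0\}\big]\ge\sqrt{t_0}/6 .$$
On the other hand, $|W|=(W^2/t^2)^{1/4}(W^2)^{1/4}t^{1/2}$. Hölder's inequality and Wald's identity give
$$\mathbb E_0|W_i(t_i)|\le r_i^{1/4}(\mathbb E_0t_i)^{3/4}.$$
Thus $\mathbb E_0t_i\ge cK^{-2/3}r_i^{-1/3}$. The average of $r_i$ over $S$ is at most 4, so Jensen's inequality gives $\zeta\ge cK^{-2/3}$. This proves (a).

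For (b), the case $K<K_0$ is trivial. We will choose $L_0$, $\delta\le1/4$, $A$ and $K_0$ in this order. We drop the level from the notation when it is clear. For $K_0$ large, every level satisfies $v\ge2$, has $U/v$ as large as we need, and obeys
$$\sqrt U\,v^{p-1/2}\le CU^{p/2},\qquad v^{3/2}/\sqrt U\le Ca^{-3/2},\qquad (Uv)^{-1/2}\le Ca^2\gamma_p .\tag{8}$$
The variables $Q_{i,a}$ and $\tau_{i,a}$ are defined from the paths for all arms and levels, and they are independent across arms. By Lem. 4, with $z=|x|/\sqrt U$,
$$1/q(x)\le C(1+1/z),\qquad1-q(x)\le e^{-z^2/2}.\tag{9}$$
In Steps 3–6, every $o(1)$ is uniform in $h$.

**Step 3 (comparison with Steering).** Let $\mathcal G$ be the event that, for every arm, both of the following hold:

- $|W_i(t)/t|\le\frac14\log m$ for all $t\ge t_A^-$;
- all one-step increments of $W_i$ on the grid in $[0,K]$ are at most $m^{-1/3}$ in absolute value.

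Then $\mathbb P(\mathcal G^c)=o(1)$. Every final squared error is at most $\sup_{t\ge t_A^-}(W_i(t)/t)^2$, whose second moment is bounded for fixed $K$. So $\mathcal G^c$ contributes $o(1)$ to each $r_i$.

Let $N=\{i:|h_i|\le\frac12\log m\}$, and let $E$ be the intersection of $\mathcal G$ with the event of an exit. On $\mathcal G$, no arm of $N$ is flagged. On $\mathcal G$, an unflagged arm outside $N$ survives every level with $Q_{i,a}\ge(\frac14\log m)^p$, which prevents an exit for large $m$. Hence on $E$ the unflagged arms are exactly $N$.

Without an exit, Crossing ends with the same samples as Steering. Write $\mathcal E_p^0$ for the error of Steering, and let $\beta_i=\mathbb E[(X_i(t_i)-h_i)^2\,\mathbb I_E]$. Subadditivity of $x^{p/2}$ gives
$$\mathcal E_p\le\mathcal E_p^0+\frac1K\sum_i\beta_i^{p/2}+o(1).\tag{10}$$
If more than $\delta K$ arms lie outside $N$, then $E$ is empty and $\mathcal E_p\le1+o(1)$. We assume from now on that at most $\delta K$ do, and we set
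$$L=\frac1K\sum_{i\in N}|h_i|^p .$$
At least $K/2$ arms have $|h_i|\le1+4L$. For $K\ge84$, each block consists only of such arms with probability at least $4^{-21}$. By (7) and (1), there is a numerical constant $c_1\in(0,1]$ with
$$\mathcal E_p^0\le1-c_1(1+L)^{-4}+o(1).\tag{11}$$
We set $L_0=c_1/32$.

**Step 4 (error at an exit).** On $E$, an arm stopped at a sign change has
$$|X_i(t_i)|\le\big(|h_i|/m+m^{-1/3}\big)/t_A^- .$$
Since $|h_i|\le\frac12\log m$, its squared error is at most $h_i^2+o(1)$. The arm $\hat\imath$ runs for a time of at least $K/2$. Hence on $E$, the squared error of arm $i$ is at most $h_i^2\,\mathbb I\{i\in N\}+Z_i+o(1)$, where
$$Z_i=\sup_{t\ge K/2}\frac{W_i(t)^2}{t^2}+\begin{cases}4W_i(1/2)^2,&i\notin N,\\ \sum_a(X_i(t_a^+)-h_i)^2\,\mathbb I\{i\text{ survives level }a\},&i\in N.\end{cases}$$
By Lem. 4, the term of arm $i$ at level $a$ has mean at most $C(v^{3/2}+v|h_i|)/\sqrt U+o(1)$. Its variance is at most $3v^2$. Using independence, (8), and $\sum_{i\in N}|h_i|\le K(1+L)$, we obtain
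$$\Big\|\sum_iZ_i\Big\|_{L^2}\le C+C\delta K+\sum_a\Big(CK(1+L)a^{-3/2}+\sqrt{3K}\,v_a\Big)+o(1).$$
Since $v_a\le K^{1/3}$, this is at most $C\delta K(1+L)+o(1)$ once $A$ and $K_0$ are large in terms of $\delta$. Cauchy–Schwarz and the concavity of $x^{p/2}$ now give
$$\frac1K\sum_i\beta_i^{p/2}\le\Big(L+C_0\sqrt\delta\,(1+L)\Big)\,\mathbb P(E)^{1/4}+o(1),\tag{12}$$
where $C_0$ does not depend on $\delta$ or $A$.

**Step 5 (exits are rare when $L\ge L_0$).** Fix a level. Let $\lambda=\theta U^{-p/2}=\theta a/K$, where $\theta\in(0,1)$.

Suppose first that $|h_i|\le\sqrt U$. With $X_i=X_i(t^+)$, inequalities (9) and (8) give
$$\mathbb EQ_i^2\le C\,\mathbb E\big[|X_i|^{2p}+\sqrt U\,|X_i|^{2p-1}\big]\le CU^{p/2}(1+|h_i|^p).$$
For every sufficiently small $c_2>0$, depending only on $L_0$,
$$\psi(h_i)-\psi(0)\ge c_2(|h_i|^p-L_0/2).$$
Indeed, for $p=2$ the left side is $h_i^2$. For $p=1$, the function $\psi$ is even, convex and strictly increasing on $\mathbb R_+$, and we use its tangent at $L_0/2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, it follows that
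$$\log\mathbb Ee^{-\lambda(Q_i-\psi(0))}\le-\lambda\Big[c_2(|h_i|^p-L_0/2)-C\theta(1+|h_i|^p)\Big].\tag{13}$$

Suppose next that $y=|h_i|/\sqrt U>1$. Given $X_i$ with $z=|X_i|/\sqrt U\ge1/2$, inequality (9) gives
$$\mathbb E\big[e^{-Q_i/U^{p/2}}\,\big|\,X_i\big]\le1-q(X_i)\big(1-e^{-z^p}\big)\le e^{-cz^p}.$$
Also $\mathbb P(z<y/2)\le e^{-y^2U/(8v)}$. As $U/v$ is large, $\mathbb Ee^{-Q_i/U^{p/2}}\le e^{-cy^p}$. Jensen's inequality then gives $\log\mathbb Ee^{-\lambda Q_i}\le-c\lambda|h_i|^p$. Moreover, $\psi(0)\le v^{p/2}\le\frac c2|h_i|^p$. So (13) holds in this case too, provided $c_2\le c/2$.

Take $\theta$ small in terms of $L_0$ and $c_2$. For $L\ge L_0$, the sum of the right sides of (13) over $N$ is then at most $-\lambda Kc_2L/4$. If $\delta\le c_2L_0/8$, Markov's inequality and a union bound over the levels yield
$$\mathbb P(E)\le\sum_ae^{-\theta c_2aL/8}\qquad\text{for }L\ge L_0.\tag{14}$$

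**Step 6 (accuracy).** Choose $\delta$ so that also $2C_0\sqrt\delta\le c_1/32$. If $L\le L_0$, the main term in (12) is at most $c_1/16\le c_1(1+L)^{-4}$. By (14), for $A$ large it is at most $c_1(1+L)^{-4}$ for all $L\ge L_0$ as well. Combining this with (10) and (11) gives $\sup_h\mathcal E_p\le1+o(1)$.

**Step 7 (exits are likely on sparse instances).** Fix $\mu$ differing from $b$ in $s$ coordinates. If $s>\delta K$, the bound on $\zeta$ is trivial, so assume $s\le\delta K$. With probability $1-o(1)$, the flagged arms are exactly these $s$ arms and $\hat\imath$ is optimal. For large $m$, the other arms form $N$, and they have $h_i=0$.

For $i\in N$, let $Y_i=Q_i/U^{p/2}$ and $z=|X_i(t^+)|/\sqrt U$. By (9), $Y_i\le C(1+z^p)$. Since $U/v$ is large, (8) gives
$$\mathbb E[Y_i^2e^{Y_i}]\le C\,\mathbb E\big[(z^{2p}+z^{2p-1})e^{Cz^p}\big]\le C(v/U)^{p-1/2}\le Ca/K .$$
Thus $\log\mathbb Ee^{\vartheta(Y_i-\mathbb EY_i)}\le C\vartheta^2a/K$ for $\vartheta\in(0,1)$. Taking $\vartheta$ to be a small multiple of $\delta$ gives
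$$\mathbb P\Big(\sum_{i\in N}(Q_{i,a}-\psi_a(0))>\delta K\Big)\le e^{-ca}.\tag{15}$$
In particular, the probability of no exit is at most $e^{-cK^{1/5}}+o(1)$.

**Step 8 (reward and error on sparse instances).** For $i\in N$ and a grid time $t\in[2t_a^-,t_a^+)$, apply Lem. 4 to the window $[t_a^-,t]$. It gives
$$\mathbb P(\tau_{i,a}>t)\le\sqrt{2t_a^-/t}+o(1).$$
Summing over the grid and using (8),
$$\mathbb E\tau_{i,a}\le C\sqrt{t_a^-t_a^+}+o(1)\le Ca^2\gamma_p+o(1).$$
The variance of $S_a=\sum_{i\in N}\tau_{i,a}$ is at most its mean, and $K\gamma_p\ge1$. Hence $\|S_a\|_{L^2}\le Ca^2K\gamma_p$ for large $m$.

An exit at a level $a>A$ requires a failed test at level $a/2$. By (15) and Cauchy–Schwarz,
$$K\zeta\le\frac s2+CK\gamma_p\Big(A^2+\sum_{a>A}a^2e^{-ca}\Big)+Ke^{-cK^{1/5}}+o(1)\le C(s+K\gamma_p)+o(1).$$

Finally, $L=0$ on this instance, so by (12) exits contribute at most $1/64+o(1)$ to $\mathcal E_p$. Without an exit, the squared error of arm $i$ is at most $\sup_{t\ge1/2}(W_i(t)/t)^2$. By Cauchy–Schwarz, this case contributes at most $Ce^{-cK^{1/5}}+o(1)$. For $K_0$ large, $\limsup_m\mathcal E_p\le1/2$.

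This proves (b). Taking $b=\mu$ and using (a) gives the orders of $\kappa_1$ and $\kappa_2$. ∎

## D Proof of Theorem 3

**Step 1 (five arms suffice).** Let $K\ge5$. Take $b=\mu$ and let $j$ be the best arm. To the $i$-th component of the field of Lem. 3, add
$$\epsilon\,\big(\mathbb I\{i=j\}-1/K\big)\,e^{-\|x\|^2}.$$
For small $\epsilon>0$, the result still satisfies (3). By Lem. 1, the corresponding two-stage rule is 2-accurate. At $h=0$,
$$\mathbb Et_j=1+\eta\epsilon\,(1-1/K)\,\mathbb Ee^{-\|X\|^2}.$$
This exceeds 1 by an amount independent of $m$, so $\kappa_2(\mu)<1-1/K$.

**Step 2 (priors for at most four arms).** Let $K\le4$ and $R\ge3$. Define $\phi(h)=\chi(\log\|h\|/\log R)$, with $\phi(0)=1$. Its derivatives vanish outside $R\le\|h\|\le R^2$. On this annulus, wherever $\phi>0$,
$$\frac{(\partial_i^2\phi^4)^2}{\phi^4}=\big(4\phi\,\partial_i^2\phi+12(\partial_i\phi)^2\big)^2\le\frac C{\|h\|^4\log^2R}.$$
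Since $K\le4$, integration gives $J(\phi^4)\le C/\log R$.

Let $\pi_R$ be the convolution of $\phi^4$ with the probability density proportional to $\prod_i\operatorname{sech}(h_i/5)$. It satisfies the hypotheses of Lem. 5 with $\alpha=1/25$. Cauchy–Schwarz gives $J(\pi_R)\le J(\phi^4)$. Also, $\pi_R\ge c$ on the unit ball, with $c$ independent of $R$.

**Step 3 (the allocation is forced).** Consider any 2-accurate policy, and take any instance as the baseline. By Lem. 5,
$$\int_{\|h\|\le1}\mathbb E_h\|t-\mathbf 1\|^2\,dh\le C\Big(\int\pi_R\Big)\sup_{\mu}(\mathcal E_2-1)_++\frac C{\log R}.$$
For $\|h\|\le1$ we have $\sum_ih_i^2t_i\le K$. So (2) bounds $(\mathbb E_0\|t-\mathbf 1\|)^2$ by a constant times the left side. The right side does not depend on the baseline. Letting $m\to\infty$ and then $R\to\infty$ shows that $\mathbb E\|t-\mathbf 1\|\to0$ uniformly over all instances. In particular, $\zeta\to1-1/K$ whenever the best arm is unique. ∎
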